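# Approximation Problems in System Identification with RBF Neural Networks on Arbitrary Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study RBF neural networks $\sum_i c_i\,g(\lambda_i\|x-a_i\|)$ in which distance is measured by the norm of the input space itself. A continuous activation $g$ is shown to approximate all continuous functionals and operators on all compact subsets of all Banach spaces if and only if it is not a finite linear combination of functions $t^z(\log t)^n$. For necessity, we show by convex integration that every such combination fails for a $C^2$ norm on Hilbert space arbitrarily close to the usual norm.

**Keywords** RBF neural networks; system identification; Banach spaces; potentials of measures; convex integration.

**MR(2020) Subject Classification** 41A65; 41A30; 46B20; 68T07

## 1. Introduction

Which activation functions allow a radial basis function (RBF) network to approximate every continuous system? For the Euclidean norm, the only exceptions are the even polynomials. For this fact and its relatives, see Chen and Chen [1, 2], Leshno et al. [3], Park and Sandberg [4], Pinkus [5] and Nan et al. [6]. Nan and Long [7] use it to identify operators between $L^p$ spaces. Their network reduces the input to finitely many local averages and then measures Euclidean distances. Recent results on general input spaces, such as [8], also pass through scalar features. We ask what happens when the neurons use the distance of the input space itself.

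Call a real function $g\in C[0,\infty)$ *universal on* a real Banach space $X\ne\{0\}$ if
$$\operatorname{span}\{g(\lambda\|\cdot-a\|):\lambda>0,\ a\in X\}$$
is dense in $C(V)$ for every compact $V\subset X$.

Christmann and Steinwart [9] and Ziegel, Ginsbourger and Dümbgen [10] treat positive definite kernels on Hilbert spaces and on spaces of strong negative type. For $g(t)=t^p$, the dual question is whether a measure is determined by its potential $\int\|x-a\|^p\,d\mu(x)$. It was studied by Gorin and Koldobskii [11] and Koldobsky [12], and the exceptional exponents depend on the space. For general spaces, Preiss and Tišer [13] proved that measures are determined by their values on balls.

We find the exact condition for an activation to work in every space. Let $\mathcal E$ be the class of real functions that are finite sums
$$g(t)=c_0+\sum_j c_j\,t^{z_j}(\log t)^{n_j},\qquad c_j,z_j\in\mathbb C,\quad \operatorname{Re}z_j>0,\quad n_j\in\{0,1,\dots\}.$$
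We prove that **$g$ is universal on every Banach space if and only if $g\notin\mathcal E$.** Thus the multiquadric, $\log(1+t)$, $e^t$ and every bounded nonconstant activation always work. On the other hand, $t$, $t^3$ and the thin plate spline $t^2\log t$ all fail after an arbitrarily small change of the norm of Hilbert space.

Sufficiency combines Schwartz's theorem on mean periodic functions [14] with the tangent cone method of [13]. Necessity is harder, because finitely many prescribed functions of one unknown norm must all solve the same convolution equation. We construct the norm and the equation together, adding new variables at each step. The iteration is modelled on Nash's convex integration [15], and it uses the concentration of random projections familiar from [16].

Section 2 contains the lemmas. The first two are quoted and the others are proved. The theorems and their proofs are in Section 3.

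## 2. Lemmas

Measures are finite signed Borel measures unless stated otherwise. Euclidean and Hilbert norms are written $|\cdot|$.

**Lemma 2.1** [14] *Every closed translation invariant subspace of $C(\mathbb R;\mathbb C)$ is the closed span of the functions $s^ne^{zs}$ that it contains. The topology is that of uniform convergence on compact sets.*

**Lemma 2.2** [6] *Let $1\le p<\infty$. If $g(|y|)\in L^p_{\rm loc}(\mathbb R^n)$ and $g$ is not almost everywhere an even polynomial, then the functions $g(\eta|y-b|)$, $\eta>0$, $b\in\mathbb R^n$, span a dense subspace of $L^p(K)$ for every compact $K\subset\mathbb R^n$.*

The next lemma follows the method of Preiss and Tišer [13]. We prove it in the form that we need.

**Lemma 2.3** *Let $\mu$ be a compactly supported measure on a separable Banach space $X\neq\{0\}$. For $\|a\|=1$ put $h_a(x)=\lim_{R\to\infty}(\|Ra+x\|-R)$. If $\int\psi(h_a(x-b))\,d\mu(x)=0$ for all such $a$, all $b\in X$ and all $\psi\in C(\mathbb R)$, then $\mu=0$.*

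**Proof** For a nonempty weak\* compact convex set $K\subset X^*$, put $h_K(x)=\max_{\varphi\in K}\varphi(x)$. Call $K$ *null* if $\int\psi(h_K(x-b))\,d\mu=0$ for all $\psi$ and $b$. The set $K_a=\{\varphi:\|\varphi\|=\varphi(a)=1\}$ is null, since $h_{K_a}=h_a$. If $K$ is null and $h_K(u)=0$, then the face $\{\varphi\in K:\varphi(u)=0\}$ is null. Indeed, its support function is the locally bounded limit of $h_K(x+Ru)$ as $R\to\infty$.

Take $\varphi_0\in X^*\setminus\{0\}$ and a finite dimensional subspace $F\not\subset\ker\varphi_0$. Put $F_0=F\cap\ker\varphi_0$, and choose $a_0\in F$ with $\operatorname{dist}(a_0,F_0)=1$. By Mazur's theorem, the norm of $X/F_0$ is Gâteaux differentiable at some unit vector within $1/2$ of $a_0+F_0$. Lift this vector to $a\in X$ with $\|a\|=1$. Then $K_a\cap F_0^\perp$ is a single point $\varphi_1$, and $\varphi_1(a_0)\ge1/2$.

Start with $K=K_a$. If $0$ lies on the relative boundary of $K|_{F_0}$, pass to the face given by a vector $u\in F_0$ that properly supports $K|_{F_0}$ at $0$. This lowers the dimension of $K|_{F_0}$. We therefore reach a null set $K$ with $\varphi_1\in K\subset K_a$ and with $0$ in the relative interior of $K|_{F_0}$.

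Suppose that $\varphi,\varphi'\in K$ agree on $F_0$. There are $\varphi''\in K$ and $0<t<1$ such that $t\varphi+(1-t)\varphi''$ and $t\varphi'+(1-t)\varphi''$ vanish on $F_0$. Both equal $\varphi_1$, so $\varphi=\varphi'$. Hence $E=\operatorname{span}K$ is finite dimensional.

Let $\nu$ be the image of $\mu$ under the natural surjection $X\to E^*$, and let $C=\{\xi\in E^*:\xi\le0\text{ on }K\}$. Since $K$ is null, $\nu(b+C)=0$ for all $b\in E^*$. The image of $-a$ is interior to $C$. For $\varphi$ in the interior of the cone generated by $K$ in $E$, Fubini's theorem gives
$$0=\int e^{-b(\varphi)}\nu(b+C)\,db=\int e^{-\xi(\varphi)}d\nu(\xi)\int_Ce^{\xi(\varphi)}d\xi .$$
The last factor is finite and positive. So the Laplace transform of $\nu$ vanishes on an open set, and $\nu=0$.

In particular $\int e^{\varphi_F}d\mu=0$ for $\varphi_F=(\varphi_0(a_0)/\varphi_1(a_0))\varphi_1$. This functional agrees with $\varphi_0$ on $F$ and has norm at most $2\|\varphi_0\|$. Letting $F$ increase to a dense subspace, we get $\int e^{\varphi_0}d\mu=0$. Also $\mu(X)=0$. The Stone–Weierstrass theorem gives $\mu=0$. □

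The remaining lemmas prepare the construction of norms on $H=\ell^2$.

Fix a nonzero dilation invariant real space $W$ spanned by the real and imaginary parts of finitely many functions $t^z(\log t)^n$ with $\operatorname{Re}z>0$. Let the components of $\Phi:[0,\infty)\to\mathbb R^k$ form a basis of $W$. Then $\Phi(t)=t^B\Phi(1)$, where $B$ is a real matrix whose eigenvalues have positive real parts. Fix an integer $L$ with $2L$ larger than all these real parts, and put
$$q=301k+1,\qquad J=151q+1,\qquad A=2L+J+1 .$$
The constants $C$, and those implied by $\lesssim$, depend only on $\Phi$ and on cutoff functions fixed once and for all.

With $D$ the Fréchet derivative, define for $j\le J$
$$[f]_j=\max_{i\le j}\sup_{x\in H}(1+|x|)^A\|D^if(x)\|,\qquad |f|_j=\max_{i\le j}\sup_{|x|=1}\|D^if(x)\| .$$
A function is *$d$-radial* if it depends only on $x_1,\dots,x_d$ and $|x|$. It is *$B$-homogeneous* if $f(tx)=t^Bf(x)$ for $t>0$. For $B$-homogeneous functions, and for functions homogeneous of degree one, the Landau–Kolmogorov inequality on line segments and polarization give
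$$|f|_j\lesssim|f|_0^{1-j/J}|f|_J^{j/J}. \tag{1}$$

For a polynomial $P$ in $d$ variables and a continuous $f$, the equation $P(\partial)f=0$ is meant in distributions on every translate of $\mathbb R^d\subset H$. We give polynomials the submultiplicative norm
$$\Big\|\sum_\gamma c_\gamma\xi^\gamma\Big\|=\sum_\gamma|c_\gamma|\prod_nn^{\gamma_n}.$$

The operator $Sf(x)=\int_0^\infty t^{-B}f(tx)\,dt/t$ produces $B$-homogeneous functions. Since $\|t^{-B}\|t^{2L}(1+t)^{J-A}$ is integrable against $dt/t$,
$$|S(|x|^{2L}f)|_j\lesssim[f]_j,\qquad\text{and}\qquad |Sf|_j\lesssim[f]_j\ \text{ if } f=0\text{ on }\{|x|\le\tfrac12\}. \tag{2}$$
If $P(\partial)f=0$, then $P^{n+1}(\partial)$ annihilates the product of $f$ with any polynomial of degree at most $n$, by Leibniz's rule and induction. The integral defining $S(|x|^{2L}f)$ converges uniformly on bounded sets when $[f]_0<\infty$. For such $f$ and homogeneous $P$ we therefore have
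$$P(\partial)f=0\quad\Longrightarrow\quad P^{2L+1}(\partial)\,S(|x|^{2L}f)=0. \tag{3}$$

The first step is to write points near the curve $\Phi$, up to a fixed matrix, as averages of points on it.

**Lemma 2.4** *Put $\Theta_\varepsilon=\frac1{2\pi}\int_0^{2\pi}\exp(\varepsilon\cos\tau\,B)\,d\tau$. There is $c>0$ such that for all small $\varepsilon>0$ there is a smooth real function $h(e,s)$ of $e\in\mathbb R^k$, $|e|\le c$, and $s\in[-1,1]$, with $C^J$ norm $\lesssim1$, satisfying*
$$\frac1{2\pi}\int_0^{2\pi}\Phi\big(\exp(\varepsilon h(e,\cos\tau))\big)\,d\tau=\Theta_\varepsilon\big(\Phi(1)+\varepsilon^ke\big). \tag{4}$$

**Proof** The components of $\Phi$ are independent and $B$ is invertible. By the Cayley–Hamilton theorem, $B\Phi(1),\dots,B^k\Phi(1)$ is therefore a basis. Let $\Psi_\varepsilon$ be the matrix with columns $\varepsilon^jB^j\Phi(1)/j!$, $1\le j\le k$. Then $\|\Psi_\varepsilon^{-1}\|\lesssim\varepsilon^{-k}$.

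For $a\in\mathbb R^k$, let $F_\varepsilon(a)$ be the left side of (4) with $h=s+\sum_{i=1}^ka_is^{i-1}$. Let $m_j(a)$ be the mean of $h^j$ at $s=\cos\tau$. Expanding the exponential gives
$$G_\varepsilon(a):=\Psi_\varepsilon^{-1}(F_\varepsilon(a)-\Phi(1))=(m_1(a),\dots,m_k(a))+O(\varepsilon)$$
in $C^{J+1}(\{|a|\le1\})$. At $a=0$, the derivative $\partial m_j/\partial a_i$ is $j$ times the mean of $\cos^{i+j-2}\tau$. These means form an invertible Gram matrix. So $G_\varepsilon$ has an inverse on a ball of fixed radius about $G_\varepsilon(0)$, with uniformly bounded $C^J$ norm. Since $F_\varepsilon(0)=\Theta_\varepsilon\Phi(1)$, we may take $a=G_\varepsilon^{-1}\big(G_\varepsilon(0)+\varepsilon^k\Psi_\varepsilon^{-1}\Theta_\varepsilon e\big)$. □

A *block of size $M$* is a set of $2(2M+1)$ coordinates of $H$, written $(w,w')\in\mathbb R^{2M+1}\times\mathbb R^{2M+1}$. Its quadratic form is $Q=w\cdot w'$.

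Let $o=(o_0,\dots,o_{2M})$ be a Haar random orthonormal basis of $\mathbb R^{2M+1}$. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the spans of $o_1,\dots,o_M$ and of $o_{M+1},\dots,o_{2M}$. Write $x^o$ for $x$ with $(w,w')$ replaced by $\sqrt2(\Pi w,\Pi'w')$, and put $Tf(x)=\mathbb Ef(x^o)$. Computing $Q(\partial)$ in the basis $o$, we find
$$Q(\partial)\big[\Gamma(w\cdot o_0,\,w'\cdot o_0,\,x^o)\big]=(\partial_t\partial_{t'}\Gamma)(w\cdot o_0,\,w'\cdot o_0,\,x^o) \tag{5}$$
for functions $\Gamma(t,t',x)$ smooth in $t,t'$. In particular $Q(\partial)Tf=0$ for every continuous $f$.

Let $\theta\le\sqrt2$ be the norm of the block of $x^o$ divided by that of $x$, with $\theta=1$ if the latter is zero. For a nonzero block, $\theta^2/2$ is a convex combination of two $\mathrm{Beta}(M/2,(M+1)/2)$ variables. These have mean $\frac12+O(1/M)$, variance $O(1/M)$ and density at most $C^Mz^{M/2-1}$. Hence
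$$\mathbb E(\theta-1)^2\lesssim1/M,\qquad \mathbb P(\theta\le c)\le2(Cc)^M\quad(c>0). \tag{6}$$

**Lemma 2.5** *Let $T_1,\dots,T_J$ belong to disjoint blocks of size $M\ge2(A+J)$ lying after the $d$-th coordinate. Let $f$ be a $d$-radial $C^J$ function supported in $\{|x|\le2\}$, with $[f]_J<\infty$.*

1) *Every product $T$ of distinct $T_i$ satisfies $[Tf]_j\lesssim[f]_j$ for $j\le J$.*

2) *If the $J$-th derivatives of $f$ in unit directions orthogonal to $\mathbb R^d$ are bounded by $a$, then $[\prod_i(1-T_i)f]_0\lesssim aM^{-J/2}$.*

**Proof** Fix $x$ and use independent bases for the blocks. All points at which $f$ is evaluated below have norm at least $\min(1,\theta_1,\dots,\theta_J)|x|$. By (6), the event $E_x$ that this number is at most $2$ has probability $\lesssim(1+|x|)^{-2(A+J)}$. The linear maps involved have norm at most $\sqrt2$, so 1) follows.

Since $f$ is $d$-radial, projecting the $i$-th block has the same effect on $f$ as multiplying that block by $\theta_i$. Thus $\prod_i(1-T_i)f(x)$ is the expectation of a mixed difference of order $J$. It is bounded by $a|x|^J\,\mathbb E\big(1_{E_x}\prod_i|\theta_i-1|\big)$. The Cauchy–Schwarz inequality and (6) give 2). □

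We now describe how the equation changes in one step. Let $\Lambda$ be an even integer, larger than a suitable constant. Let $d\le\Lambda$. Let $P_1,\dots,P_J$ be real homogeneous polynomials of degree $2J+2$ in $d$ variables, possibly zero, with $\|P_i\|\le1$.

After the $d$-th coordinate, place $J$ blocks of size $\Lambda^4$, with forms $Q_i$ and operators $T_i$. They end at a coordinate $d_1\lesssim\Lambda^4$. Then place $J$ blocks of size $\Lambda^5$, with forms $Q_i'$ and operators $T_i'$. They end at $d'\lesssim\Lambda^5$. Define
$$R=Q_1\cdots Q_J,\qquad P_i'=P_i+\Lambda^{-16(J+1)}RQ_i'. \tag{7}$$
Each form has norm $\lesssim\Lambda^{15}$, so $\|P'_i-P_i\|\lesssim1/\Lambda$.

For $y\in\mathbb R^{J+2}$, consider the vector with $w=w'=(y,0)/\sqrt{2J}$ in each block of size $\Lambda^4$ and with all other coordinates zero. This identifies $\mathbb R^{J+2}$ isometrically with a subspace $Y\subset\mathbb R^{d_1}$, on which each $Q_i$ equals $|y|^2/2J$. From now on $y$ denotes the component of $x$ in $Y$, and $\eta$ is its Fourier variable.

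Fix a smooth radial function $\psi(\eta)$ equal to $1$ for $|\eta|\le1$ and to $0$ for $|\eta|\ge2$. Let $F_a$ be the Fourier multiplier $\psi(\eta/a)$. The next lemma says that a function which oscillates along $Y$, and varies slowly in the other directions, is close to a sum of exact solutions.

**Lemma 2.6** *Let $f:H\to\mathbb R^k$ be a $d_1$-radial $C^J$ function supported in $\{|x|\le2\}$. Assume that*

1) *its derivatives of order $0\le j\le J$ in unit directions orthogonal to $Y$ are $\lesssim\Lambda^j$;*

2) *$[f]_J\lesssim\Lambda^{150J}$;*

3) *$[F_{\Lambda^{20}}f]_0\lesssim\Lambda^{-J}$.*

*Then there are $d'$-radial $C^J$ functions $U_1,\dots,U_J$ with*
$$P_i'(\partial)U_i=0,\qquad [U_i]_J\lesssim\Lambda^{150J},\qquad\Big[f-\sum_iU_i\Big]_0\lesssim\Lambda^{-J}.$$

**Proof** Choose orthonormal Fourier coordinates $\xi=(\xi',\eta)$ on $\mathbb R^{d_1}$, with $\xi_1,\dots,\xi_d$ among the $\xi'$. Let $\mathfrak M$ be the Banach algebra of functions $m(\xi)=\int e^{i\xi\cdot x}d\nu(x)$, where $\nu$ is a complex measure, with norm $\|m\|_{\mathfrak M}=\int(1+|x|)^Ad|\nu|$. The associated convolution operator $m(D)$ satisfies $[m(D)f]_j\le\|m\|_{\mathfrak M}[f]_j$. Derivatives of $m$ of order at most $A$ in unit directions are bounded by $\|m\|_{\mathfrak M}$.

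*Step 1: restricting the spectrum.* Fix an even Schwartz probability density on $\mathbb R$ whose Fourier transform $\phi$ is supported in $[-1,1]$. Then $G(\xi')=\prod_n\phi(\xi'_n/\Lambda^6)$ is the characteristic function of a random vector $Z\perp Y$. For $1\le p\le A+J$ we have $\mathbb E|Z|^p\lesssim(d_1/\Lambda^6)^p\lesssim\Lambda^{-2p}$. Put
$$m=\big(1-(1-G)^J\big)\big(\psi(\eta/\Lambda^{151})-\psi(\eta/\Lambda^{20})\big).$$
This function is real and even, has $\|m\|_{\mathfrak M}\lesssim1$, and is supported in
$$\Sigma=\{\max_n|\xi'_n|\le\Lambda^6,\ \Lambda^{20}\le|\eta|\le2\Lambda^{151}\}.$$

The function $(1-G)^J(D)f$ is an expected mixed difference of order $J$ along independent copies of $Z$. By 1), its $[\cdot]_0$ norm is $\lesssim\Lambda^J\Lambda^{-2J}$. The kernel of $F_a$ has vanishing moments of positive order, so Taylor's formula and 2) give $[f-F_{\Lambda^{151}}f]_0\lesssim\Lambda^{-J}$. Together with 3), these estimates yield $[f-m(D)f]_0\lesssim\Lambda^{-J}$.

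Put $f_i=\prod_{j<i}(1-T_j')f$. Then $f=\sum_iT_i'f_i+\prod_i(1-T_i')f$, and $m(D)$ commutes with each $T_i'$. Lemma 2.5 gives
$$[f_i]_j\lesssim[f]_j,\qquad[T_i'm(D)f_i]_j\lesssim[f]_j,\qquad\Big[f-\sum_iT_i'm(D)f_i\Big]_0\lesssim\Lambda^{-J}. \tag{8}$$
Note that $f_i(x)=0$ if either $(x_1,\dots,x_{d_1})$ or the block of $Q_i'$ has norm greater than $2$.

*Step 2: exact solutions.* Near $\Sigma$, the functions $\xi_n'$, $\eta_n/|\eta|^2$ and $1/|\eta|^2$ agree with real elements of $\mathfrak M$ of norms $\lesssim\Lambda^6$, $\Lambda^{-20}$ and $\Lambda^{-40}$, respectively. This follows by smooth cutoff and scaling in dimension $1$ or $J+2$, with a dyadic decomposition for the last two.

The coefficients of $Q_j$ in orthonormal coordinates are at most $1$ in absolute value. So near $\Sigma$ we have $Q_j=\frac{|\eta|^2}{2J}(1+E_j)$, where $E_j\in\mathfrak M$ is real and
$$\|E_j\|_{\mathfrak M}\lesssim d_1^2\Lambda^{-28}+d_1\Lambda^{-14}\lesssim\Lambda^{-10}.$$
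By the Neumann series, $1/R$ agrees near $\Sigma$ with a real element of norm $\lesssim\Lambda^{-40J}$.

Fix $i$ and put $\alpha=\Lambda^{-2J}$. It follows that there is a real $\kappa\in\mathfrak M$ with
$$P_i+\Lambda^{-16(J+1)}R\,\alpha\kappa=0\ \text{ near }\Sigma,\qquad\|\kappa\|_{\mathfrak M}\lesssim\Lambda^{28(J+1)+2J-40J}.$$
In particular $\|\kappa\|_{\mathfrak M}\le\alpha$. Using the block of $Q_i'$, define
$$\Gamma(t,t',x)=\operatorname{Re}\big(e^{\sqrt{-1}(\alpha t+\kappa t')}m\big)(D)f_i(x),\qquad U_i(x)=\mathbb E\,\Gamma(w\cdot o_0,\,w'\cdot o_0,\,x^o).$$
The function $U_i$ is $d'$-radial and $C^J$. By the choice of $\kappa$ and by (5), $P_i'(\partial)U_i=0$.

*Step 3: the error.* Put $\Delta=\Gamma-m(D)f_i$ and $M=\Lambda^5$. With derivatives taken in all of $t,t',x$, we claim that for $j\le J$
$$(1+|x|)^A\|D^j\Delta\|\lesssim\begin{cases}\Lambda^{-J}[f]_j&\text{if }|t|,|t'|\le\Lambda^J,\\ 2^M(1+|t'|)^A[f]_j&\text{for all }t,t'.\end{cases} \tag{9}$$
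In the first case, $e^{\sqrt{-1}(\alpha t+\kappa t')}-1$ and its $t,t'$ derivatives have $\mathfrak M$ norm $\lesssim\Lambda^{-J}$, which proves the bound.

For the second bound, write $x=(\bar x,z)$ with $\bar x\in\mathbb R^{d_1}$. Use Fourier inversion in $\bar x$, and integrate by parts $A$ times in the direction of $\bar x$ when $|\bar x|\ge1$. Take any derivative of $f_i$ of order at most $j$ in unit directions. Its Fourier transform, and the $\xi$ derivatives of that transform up to order $A$, are $\lesssim4^{d_1}(1+|z|)^{-A}[f]_j$. Since $\kappa$ is real, the corresponding derivatives of the multiplier are $\lesssim(1+|t'|)^A$. Finally, $4^{d_1}\operatorname{vol}\Sigma\le(16\Lambda^{151})^{d_1}\le2^M$ because $d_1\lesssim\Lambda^4$. This proves (9).

Now $U_i-T_i'm(D)f_i=\mathbb E\,\Delta(w\cdot o_0,w'\cdot o_0,x^o)$. Let $\sigma=|(w,w')|$. The integrand and its derivatives vanish unless $\theta\sigma\le2$. Also $|w\cdot o_0|,|w'\cdot o_0|\le\sigma$ and $1+|x|\le(1+\sigma)(1+|x^o|)$. By (6) and (9), the $j$-th derivative at $x$, multiplied by $(1+|x|)^A$, is at most $C[f]_j$ times
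$$\Lambda^{-J}(1+\sigma)^A\,\mathbb P(\theta\sigma\le2)\quad(\sigma\le\Lambda^J),\qquad\qquad (1+\sigma)^{2A}(C/\sigma)^M\quad(\sigma>\Lambda^J).$$
Both quantities are $\lesssim\Lambda^{-J}$. Hence $[U_i-T_i'm(D)f_i]_j\lesssim\Lambda^{-J}[f]_j$. Since $[f]_0\lesssim1$, the lemma follows from (8). □

A *$\Lambda$-stage* consists of $d,P_1,\dots,P_J$ as above, together with even $d$-radial functions $N:H\to[0,\infty)$ and $u:H\to\mathbb R^k$, of class $C^J$ off the origin, such that

- $N$ is homogeneous of degree one, $\frac12\le N\le2$ on the unit sphere, and $|N|_J\le\Lambda^J$;
- $u$ is $B$-homogeneous and $(P_1\cdots P_J)^{2L+1}(\partial)u=0$;
- the error $r=u-\Phi(N)$ satisfies $|r|_0\le\Lambda^{-q}$ and $|r|_J\le\Lambda^{J-q}$.

**Lemma 2.7** *Suppose that a $\Lambda$-stage has $\|P_i\|\le\frac12$ for all $i$, and $\frac23\le N\le\frac32$ on the unit sphere. Then there is a $\Lambda^{151}$-stage $(d',P_i',N',u')$, with $P_i'$ given by (7), such that $|N'-N|_2\lesssim1/\Lambda$.*

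**Proof** *Step 1: the function $N'$.* Put $\varepsilon=\Lambda^{-301}$, $\omega=\Lambda^{50}$ and $e=\varepsilon^{-k}N^{-B}r$. By (1), for $j\le J$,
$$|N|_j+|u|_j\lesssim\Lambda^j,\qquad|e|_j\lesssim\Lambda^{j-1}.$$
Let $\vartheta\in[0,\pi]$ be the angle between $y$ and the first axis of $Y$. Let $\chi(x)=\chi_0(\omega|y|/|x|)$, where $\chi_0$ is smooth and equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. With $h$ from Lemma 2.4, define
$$N'=N\exp\big(\varepsilon\chi\,h(e,\cos\omega\vartheta)\big).$$

Here $\cos\omega\vartheta$ is the Chebyshev polynomial of even degree $\omega$ evaluated at $y_1/|y|$. The $j$-th derivative of this polynomial is at most $\omega^{2j}$ on $[-1,1]$, and $|y|\ge|x|/\omega$ on the support of $\chi$. Therefore $N'$ is even, $d_1$-radial, homogeneous of degree one and $C^J$ off the origin, and
$$|N'-N|_j\lesssim\varepsilon\omega^{3j}=\Lambda^{150j-301}.$$
This gives all the required bounds on $N'$. In directions orthogonal to $Y$, the angle $\vartheta$ is constant and the derivatives of $\chi$ on the unit sphere are bounded. So the $j$-th derivatives of $N'$ in those directions are $\lesssim\Lambda^j$ there.

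*Step 2: the oscillating part.* Fix $\beta\ge0$ in $C_c^\infty(1,2)$ with $\int\beta(t)\,dt/t=1$, and put
$$f=\beta(|x|)|x|^{-2L}\big(\Phi(N')-\Theta_\varepsilon u\big),\qquad\text{so that}\qquad\Phi(N')=\Theta_\varepsilon u+S(|x|^{2L}f). \tag{10}$$
Step 1 gives hypotheses 1) and 2) of Lemma 2.6. To check 3), define
$$\Omega(x,\tau)=\beta(|x|)|x|^{-2L}\Big(\Phi\big(N\exp(\varepsilon h(e,\cos\tau))\big)-\Theta_\varepsilon u\Big).$$
We have $u=N^B(\Phi(1)+\varepsilon^ke)$, and $\Theta_\varepsilon$ commutes with $B$. By (4), $\Omega$ has mean zero in $\tau$. Hence $\Omega=\partial_\tau^J\Omega_J$, where $\Omega_J$ is periodic in $\tau$ and has $x$ derivatives of order $j\le J$ that are $\lesssim\Lambda^j$.

Let $a=\Lambda^{20}$. We evaluate $F_af$ at a point with $Y$ component $y^0$. The result is zero unless the component orthogonal to $Y$ has norm at most $2$. The kernel $a^{J+2}\check\psi(a(y^0-y))$ has $y$ derivatives of order $j\le J$ that are $\lesssim a^{J+2+j}(1+|y^0|)^{-A}$ for $|y|\le2$.

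The difference $f(x)-\Omega(x,\omega\vartheta)$ is bounded and supported in $\{|y|\le4/\omega,\ |x|\le2\}$. It contributes $\lesssim(a/\omega)^{J+2}$ to $[F_af]_0$.

For $\Omega(x,\omega\vartheta)$, use polar coordinates in $Y$. Their Jacobian contains the factor $\sin^J\vartheta$. Fix the other polar variables, and let $\Xi(\vartheta,\tau)$ be the product of the kernel, $\Omega_J(x,\tau)$ and $\sin^J\vartheta$. It vanishes to order $J$ at $\vartheta=0$ and $\vartheta=\pi$. Integration by parts gives
$$\int_0^\pi(\partial_\tau^J\Xi)(\vartheta,\omega\vartheta)\,d\vartheta=(-\omega)^{-J}\int_0^\pi(\partial_\vartheta^J\Xi)(\vartheta,\omega\vartheta)\,d\vartheta .$$
So this part contributes $\lesssim a^{2J+2}\omega^{-J}=\Lambda^{40-10J}$. This proves 3). Let $U_1,\dots,U_J$ be given by Lemma 2.6.

*Step 3: the old solution.* Put $\tilde u=u-\prod_i(1-T_i)u$. The $T_i$ do not act on the first $d$ coordinates, so $(P_1\cdots P_J)^{2L+1}(\partial)\tilde u=0$. They commute, and every term in the expansion of $\tilde u$ contains one of them, so $R(\partial)\tilde u=0$ by (5). Since $P_i'\equiv P_i$ modulo $R$,
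$$(P_1'\cdots P_J')^{2L+1}(\partial)\tilde u=0. \tag{11}$$
The $T_i$ commute with dilations, so $u-\tilde u=S\big(\prod_i(1-T_i)(\beta(|x|)u)\big)$. The argument of $S$ vanishes for $|x|\le\frac12$. Lemma 2.5 with $M=\Lambda^4$ and (2) give
$$|u-\tilde u|_0\lesssim\Lambda^{-J},\qquad|u-\tilde u|_J\lesssim\Lambda^J. \tag{12}$$

*Step 4: the new solution.* Let $u'$ be the even part of $\Theta_\varepsilon\tilde u+\sum_iS(|x|^{2L}U_i)$. It is $d'$-radial, $B$-homogeneous and $C^J$ off the origin. It solves the new equation by (3) and (11). By (10), the error $r'=u'-\Phi(N')$ is the even part of
$$\Theta_\varepsilon(\tilde u-u)+S\Big(|x|^{2L}\Big(\sum_iU_i-f\Big)\Big).$$
Put $\Lambda'=\Lambda^{151}$. From (2), (12), Lemma 2.6 and $J=151q+1$ we get
$$|r'|_0\lesssim\Lambda^{-J}=\Lambda^{-1}(\Lambda')^{-q},\qquad|r'|_J\lesssim\Lambda^{150J}=\Lambda^{-1}(\Lambda')^{J-q}.$$
The factors $\Lambda^{-1}$ absorb the constants. Finally, $d'\le\Lambda'$ and $\|P_i'\|\le1$. □

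## 3. Main results and proofs

**Theorem 3.1** *Let $\mu\ne0$ be a compactly supported measure on a Banach space $X\ne\{0\}$. The functions $g\in C[0,\infty)$ satisfying*
$$\int g(\lambda\|x-a\|)\,d\mu(x)=0\qquad(\lambda>0,\ a\in X) \tag{13}$$
*form a finite dimensional subspace of $\mathcal E$.*

**Proof** Let $V$ be the support of $\mu$. Passing to a closed subspace containing $V$, we may assume that $X$ is separable. Let $E$ be the space of all $G\in C(\mathbb R;\mathbb C)$ such that
$$\int G(s+\log\|x-c\|)\,d\mu(x)=0\qquad(s\in\mathbb R,\ c\notin V).$$
It is closed and translation invariant.

Suppose that $\dim E=\infty$. By Lemma 2.1, $E$ contains infinitely many independent functions $s^ne^{zs}$. Taking linear combinations, we find arbitrarily large integers $j$ for which some $G\in E$ satisfies $G(s)=s^j+O(|s|^{j+1})$ near $0$.

Let $\|a\|=1$ and $b\in X$. Take $c=b-Ra$ and $s=-\log R$. As $R\to\infty$,
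$$R^j\,G\Big(\log\frac{\|Ra+x-b\|}{R}\Big)\longrightarrow h_a(x-b)^j$$
boundedly on $V$. Thus $\int h_a(x-b)^j\,d\mu=0$. Since $h_a(x+ta)=h_a(x)+t$, replacing $b$ by $b-ta$ shows that all lower moments vanish too. As $j$ is arbitrarily large, all moments vanish. By the Weierstrass theorem, Lemma 2.3 applies and gives $\mu=0$, a contradiction.

So $E$ is finite dimensional, and by Lemma 2.1 it consists of exponential polynomials. If $g$ satisfies (13), then $g(e^s)\in E$. Hence $g(e^s)-g(0)$ is an exponential polynomial that tends to $0$ as $s\to-\infty$.

All its exponents have positive real part. Otherwise, let $\sigma\le0$ be the least real part, and let $n$ be the highest power of $s$ occurring with an exponent of real part $\sigma$. Dividing by $s^ne^{\sigma s}$, we would find a nonzero finite sum $\sum_jc_je^{i\tau_js}$ with distinct real $\tau_j$ that tends to $0$. This is impossible, because its mean square is $\sum_j|c_j|^2$. Therefore $g\in\mathcal E$. □

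**Theorem 3.2** *Let $\mathcal F$ be a finite dimensional subspace of $\mathcal E$, and let $0<\delta<1$. There are a norm $N$ on $\ell^2$, of class $C^2$ off the origin, with*
$$(1-\delta)|x|\le N(x)\le(1+\delta)|x|,$$
*and a measure $\mu\ne0$ on the Hilbert cube $V=\{x:|x_n|\le1/n\text{ for all }n\}$, such that*
$$\int g(\lambda N(x-a))\,d\mu(x)=0\qquad(g\in\mathcal F,\ \lambda>0,\ a\in\ell^2).$$

**Proof** Choose $W$ as in Section 2 with $\mathcal F\subset\mathbb R+W$. For a large even $\Lambda_0$, the data $d=0$, $P_i=0$, $N_0=|x|$, $u_0=\Phi(|x|)$ form a $\Lambda_0$-stage. Put $\Lambda_{n+1}=\Lambda_n^{151}$. The changes in $P_i$ and $N$ at step $n$ are $\lesssim1/\Lambda_n$, and $\sum_n1/\Lambda_n\le2/\Lambda_0$. So Lemma 2.7 applies indefinitely if $\Lambda_0$ is large. We obtain $\Lambda_n$-stages $(d^{(n)},P_{i,n},N_n,u_n)$.

The $N_n$ converge in $|\cdot|_2$ to an even function $N$, homogeneous of degree one, with $|N-N_0|_2\lesssim1/\Lambda_0$. For large $\Lambda_0$, the stated bounds on $N$ hold and $D^2(N^2)\ge I$ off the origin. Thus $N^2$ is convex. Hence $N$ is the gauge of the symmetric convex set $\{N\le1\}$, and so is a norm. Also $u_n\to\Phi(N)$ uniformly on the unit sphere, and therefore uniformly on bounded sets.

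Fix a probability density $\rho\in C_c^\infty(-1,1)$ and put $\rho_l(t)=l\rho(lt)$. For a multi-index $\gamma$ of order $(2J+2)J(2L+1)$, let $\mu^\gamma$ be the product measure on $V$ whose $l$-th factor has density $\rho_l^{(\gamma_l)}$. Its total variation is $\lesssim\prod_ll^{\gamma_l}$. Write
$$\mathcal P_n=(P_{1,n}\cdots P_{J,n})^{2L+1}=\sum_\gamma c_{n,\gamma}\xi^\gamma,\qquad\mu_n=\sum_\gamma c_{n,\gamma}\mu^\gamma .$$
The sequence $\mathcal P_n$ is Cauchy in the polynomial norm. So $\mu_n$ converges in total variation to a measure $\mu$ on $V$, and $\mu(V)=0$.

By (7), $\mathcal P_1\ne0$, and for $n\geq1$ the polynomial $\mathcal P_n$ reduces to $\mathcal P_1$ when the variables after the first $d^{(1)}$ are set to zero. Hence the marginal of $\mu$ on the first $d^{(1)}$ coordinates has density $\mathcal P_1(\partial)\prod_{l\le d^{(1)}}\rho_l$. Its Fourier transform is not identically zero, so $\mu\ne0$.

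Finally, test the equation $\mathcal P_n(\partial)u_n=0$ against $\prod_{l\le d^{(n)}}\rho_l$ and integrate over the remaining coordinates. This gives $\int u_n(x-a)\,d\mu_n(x)=0$ for all $a$. Letting $n\to\infty$, we get $\int\Phi(N(x-a))\,d\mu(x)=0$. The space $\mathbb R+W$ is dilation invariant and contains $\mathcal F$, so the theorem follows. □

**Theorem 3.3** *For $g_1\in C[0,\infty)$ the following are equivalent.*

1) *$g_1\notin\mathcal E$.*

2) *$g_1$ is universal on every Banach space.*

3) *For some $\delta\in(0,1)$, $g_1$ is universal on $\ell^2$ under every norm between $(1-\delta)|\cdot|$ and $(1+\delta)|\cdot|$.*

4) *Let $V$ be a compact subset of a Banach space $X\neq\{0\}$, let $K\subset\mathbb R^n$ be compact, and let $p$ and $g_2$ satisfy the hypotheses of Lemma 2.2. Then for every continuous operator $\mathcal G:V\to L^p(K)$ and every $\varepsilon>0$, there are finitely many $c_i\in\mathbb R$, $\lambda_i,\eta_i>0$, $a_i\in X$ and $b_i\in\mathbb R^n$ such that*
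$$\Big\|\mathcal G(u)(y)-\sum_ic_i\,g_1(\lambda_i\|u-a_i\|_X)\,g_2(\eta_i|y-b_i|)\Big\|_{L^p(K)}<\varepsilon\qquad\text{for all }u\in V .$$

**Proof** If 2) fails, the Hahn–Banach and Riesz theorems give a compactly supported $\mu\ne0$ satisfying (13) for $g_1$. Then $g_1\in\mathcal E$ by Theorem 3.1. So 1) implies 2). Clearly 2) implies 3). Theorem 3.2, with $\mathcal F=\mathbb Rg_1$, shows that 3) implies 1).

Assume 2). By Lemma 2.2, the compact set $\mathcal G(V)$ is covered by finitely many open balls of radius $\varepsilon/2$ whose centres $v_j$ are networks with activation $g_2$. Let $(\sigma_j)$ be a continuous partition of unity on $V$ subordinate to the preimages of these balls. Then $\|\mathcal G(u)-\sum_j\sigma_j(u)v_j\|_{L^p(K)}<\varepsilon/2$ on $V$. Approximate each $\sigma_j$ by a network with activation $g_1$, with uniform error less than $\varepsilon/(2+2\sum_j\|v_j\|_{L^p(K)})$. Expanding the products gives 4).

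Conversely, let $F\in C(V)$. Apply 4) with $K=[0,1]$, $p=1$, $g_2(t)=e^{-t^2}$, and $\mathcal G(u)$ the constant function $F(u)$. Integrating over $K$ gives 2). □

**Remark** Theorems 3.1 and 3.2 also describe the exceptional exponents of potentials. For two distinct compactly supported measures on any Banach space, the potentials $\int\|x-a\|^z\,d\mu(x)$ coincide identically for only finitely many $z$ with $\operatorname{Re}z>0$. Conversely, any finite set of such exponents can be exceptional at once. Theorem 3.3 does not say which members of $\mathcal E$ fail on a given space. In particular, our construction uses infinitely many dimensions, and we do not know which members of $\mathcal E$ fail for some norm on some $\mathbb R^n$.

## References

[1] CHEN Tianping, CHEN Hong. *Approximation capability to functions of several variables, nonlinear functionals, and operators by radial basis function neural networks* [J]. IEEE Trans. Neural Networks, 1995, **6**(4): 904–910.

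[2] CHEN Tianping, CHEN Hong. *Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems* [J]. IEEE Trans. Neural Networks, 1995, **6**(4): 911–917.

[3] LESHNO M, LIN V Y, PINKUS A, SCHOCKEN S. *Multilayer feedforward networks with a nonpolynomial activation function can approximate any function* [J]. Neural Networks, 1993, **6**: 861–867.

[4] PARK J, SANDBERG I W. *Approximation and radial-basis-function networks* [J]. Neural Comput., 1993, **5**: 305–316.

[5] PINKUS A. *TDI-subspaces of $C(\mathbb R^d)$ and some density problems from neural networks* [J]. J. Approx. Theory, 1996, **85**(3): 269–287.

[6] NAN Dong, WU Wei, LONG Jinling, et al. *$L^p$ approximation capability of RBF neural networks* [J]. Acta Math. Sinica, 2008, **24**(9): 1533–1540.

[7] NAN Dong, LONG Jinling. *$L^p(K)$ approximation problems in system identification with RBF neural networks* [J]. J. Math. Res. Exposition, 2009, **29**(1): 124–128.

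[8] ISMAILOV V. *Universality of shallow and deep neural networks on non-Euclidean spaces*. arXiv:2602.23381, 2026.

[9] CHRISTMANN A, STEINWART I. *Universal kernels on non-standard input spaces* [C]. Advances in Neural Information Processing Systems 23, 2010.

[10] ZIEGEL J, GINSBOURGER D, DÜMBGEN L. *Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures*. arXiv:2206.07588, 2022.

[11] GORIN E A, KOLDOBSKII A L. *On potentials of measures in Banach spaces* [J]. Siberian Math. J., 1987, **28**(1): 46–59.

[12] KOLDOBSKY A L. *Characterization of measures by potentials* [J]. J. Theoret. Probab., 1994, **7**: 135–145.

[13] PREISS D, TIŠER J. *Measures in Banach spaces are determined by their values on balls* [J]. Mathematika, 1991, **38**: 391–397.

[14] SCHWARTZ L. *Théorie générale des fonctions moyenne-périodiques* [J]. Ann. of Math., 1947, **48**: 857–929.

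[15] NASH J. *$C^1$ isometric imbeddings* [J]. Ann. of Math., 1954, **60**: 383–396.

[16] JOHNSON W B, LINDENSTRAUSS J. *Extensions of Lipschitz mappings into a Hilbert space* [J]. Contemp. Math., 1984, **26**: 189–206.
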